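\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newcommand{\prob}{\text{Prob}}
\newcommand{\setN}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\est}{\hat{\boldsymbol{\theta}}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\begin{document}
\begin{frontmatter}
\title{The limits of Strict Minimum Message Length inconsistency on countable parameter spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Brand and Hendrey showed, using dependent observations, that Strict Minimum Message Length (SMML) can be inconsistent on a problem with distinctive likelihoods. We study how far this failure extends, for positive priors on countable parameter spaces and finite excess message lengths. For i.i.d.\ observations we prove a dichotomy: the sample sizes split into two sets, along which, in probability, the SMML estimate respectively has Hellinger error $o(n^{-1/2})$ and becomes singular to the truth. The second set is finite if the true distribution has an atom. Conversely, every atomless distribution belongs to an i.i.d.\ problem on which SMML exists and almost surely becomes singular to the truth, at every parameter value. We also show that the rate $o(n^{-1/2})$ is optimal, that Brand and Hendrey's theorem holds for discrete i.i.d.\ problems with a discontinuous parameterisation, and that their example lies exactly at a likelihood ratio threshold for consistency.
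\end{abstract}
\end{frontmatter}

\section{Introduction}

Strict Minimum Message Length (SMML) \cite{WB,Wallace} chooses, for each sample size, the two-part code of least expected length. Its consistency has often been argued by appeal to Barron and Cover \cite{BC}, who showed that a \emph{fixed} two-part code on a countable i.i.d.\ model eventually selects the true distribution. Codes that vary with the sample size are more delicate. Zhang \cite{Zhang} gives weak convergence bounds for them, and shows that a short code alone guarantees no Hellinger rate. For SMML itself, Brand \cite{Brand} proved inconsistency on the Neyman--Scott problem under an improper prior. Makalic and Schmidt \cite{MS} obtained $\sqrt n$-consistency in regular parametric models, under an assumption that the SMML cells are suitably localised.

The closest work to this one is that of Brand and Hendrey \cite{BH}, who classify estimators on problems with countable parameter and observation spaces. An estimator is at level one of their hierarchy if it is consistent whenever the posterior is, as Maximum A Posteriori (MAP) is. It is at level two if it falls short of this but is consistent on problems with \emph{distinctive likelihoods}, as Maximum Likelihood is. Otherwise it is at level three. They place SMML at level three, by a problem in which one parameter value reproduces the whole marginal distribution of the first $n$ observations. That device needs dependent observations. It leaves open what happens on i.i.d.\ data, and how distinctive the likelihoods can be while SMML still fails.

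We answer both questions. Throughout, the parameter space is countable, the prior is positive, and the least excess message length is assumed finite, as it is for any prior of finite entropy. The results are these.
\begin{enumerate}
\item On a problem with a consistent posterior, SMML is consistent at $\theta$ if the likelihood ratio of the best rival to $\theta$ almost surely has upper limit below the prior mass of $\theta$. In the example of \cite{BH} the two are equal (Theorem~\ref{T:threshold}).
\item On an i.i.d.\ problem the sample sizes split into two sets. In probability, the Hellinger error of SMML is $o(n^{-1/2})$ along the first, and its total variation error tends to $1$ along the second (Theorem~\ref{T:dich}).
\item SMML is consistent in total variation at a distribution $P$, on all i.i.d.\ problems containing $P$, if and only if $P$ has an atom. For every atomless $P$ we construct a problem on which SMML fails almost surely at every parameter value (Theorems~\ref{T:poly} and~\ref{T:atom}).
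\item The rate $o(n^{-1/2})$ cannot be improved. Moreover, with an arbitrary Euclidean parameterisation, as allowed in \cite{BH}, SMML can be inconsistent on a discrete i.i.d.\ problem with distinctive likelihoods (Theorem~\ref{T:discrete}).
\end{enumerate}

Thus on i.i.d.\ problems, with error measured in total variation, SMML (where it exists) is at level one for discrete observations and at exactly level two for general observations. With arbitrary parameterisations it stays at level three. The failure in the third result is one of overfitting: SMML passes a polynomial of degree less than $n$ through $n$ points of pure noise. Our positive results also cover approximate minimisers of the message length. The examples concern exact minimisers, which we prove to exist.

Section~\ref{S:def} fixes definitions, and Sections~\ref{S:gen}--\ref{S:disc} prove the four results in order.

\section{Definitions}\label{S:def}
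\subsection{Estimation Problems}

\begin{defi}
An \emph{estimation problem} consists of a countable set $\Theta$, a random parameter $\bt$ with an everywhere positive prior $\pi$ on $\Theta$, and, for the different $\theta\in\Theta$, distinct laws for a sequence of observations $\bx_1,\bx_2,\ldots$. We write $P^n_\theta$ for the law of $\bx_{1:n}$ given $\bt=\theta$, and $R_n=\sum_\theta\pi(\theta)P_\theta^n$ for its marginal law. Their densities with respect to a common dominating measure are $p^n_\theta$ and $r_n$. The problem is \emph{i.i.d.}\ if $P^n_\theta$ is the $n$-th power of a distribution $P_\theta$, and \emph{discrete} if each observation ranges over a countable set.
\end{defi}

We write $\|P-Q\|=\sup_E|P(E)-Q(E)|$ for total variation distance, $D(P\|Q)$ for Kullback--Leibler divergence, and $\rho=\int\sqrt{dP\,dQ}$ for affinity. We use the standard inequalities
\begin{equation}\label{E:std}
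\|P-Q\|^2\le1-\rho^2,\qquad D(P\|Q)\ge2\|P-Q\|^2,\qquad D(P\|Q)\ge\bigl(\sqrt{P(E)}-\sqrt{Q(E)}\bigr)^2 .
\end{equation}
Note that $\|Q_n^n-P^n\|\to0$ if and only if the Hellinger distance from $Q_n$ to $P$ is $o(n^{-1/2})$.

\subsection{Estimators}

An estimator is a sequence of measurable maps $f_n$ from samples of size $n$ to $\Theta$. We put $\est_n=f_n(\bx_{1:n})$. A map $f$ has \emph{cells} $C_\eta=f^{-1}(\eta)$, of probabilities $q(\eta)=R_n(C_\eta)$.

\begin{defi}
The \emph{excess message length} of $f$ is
\begin{equation}\label{E:I}
I_n(f)=\sum_\eta q(\eta)\,D\bigl(R_n(\cdot|C_\eta)\,\|\,P_\eta^n\bigr)=\int r_n\log\frac{r_n}{q(f)\,p_f^n}.
\end{equation}
Let $I_n^*$ be its infimum. An estimator is an \emph{SMML estimator} if $I_n(f_n)=I_n^*<\infty$ for all $n$. It is an \emph{approximate SMML estimator} if $I_n^*<\infty$ for large $n$ and $I_n(f_n)-I_n^*\to0$.
\end{defi}

This is the quantity $I_2$ of \cite{BH}. We exclude $I_n^*=\infty$ because all estimators are then tied.

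For a probability vector $v$ on $\Theta$, put
\[
m_v=\max_\eta v(\eta)p_\eta^n,\qquad J_n(v)=\int r_n\log\frac{r_n}{m_v}.
\]
The maximum is attained almost everywhere, since the corresponding sum is integrable. Clearly $J_n(q)\le I_n(f)$. Conversely, a map $f$ attaining the maximum in $m_v$ has $I_n(f)\le J_n(v)$, by Gibbs' inequality. So $I_n^*=\inf_vJ_n(v)$, and one infimum is attained exactly when the other is. In particular, with $H$ denoting entropy,
\begin{equation}\label{E:ent}
I_n^*\le J_n(\pi)\le H(\bt|\bx_{1:n})\le H(\bt).
\end{equation}

\subsection{Consistency}

Given a topology on $\Theta$, an estimator is \emph{consistent at} $\theta$ if $\est_n\to\theta$ in probability given $\bt=\theta$. In \cite{BH} the topology comes from an arbitrary embedding in Euclidean space. On i.i.d.\ problems we also use the \emph{total variation topology}, given by $\|P_\eta-P_\theta\|$.

A problem has a \emph{consistent posterior} if, for every $\theta$, $\pi(\theta)p_\theta^n/r_n\to1$ almost surely given $\bt=\theta$ \cite[Lemma 3.3]{BH}. MAP is then almost surely eventually correct. Every i.i.d.\ problem has a consistent posterior, by the strong law of large numbers and L\'evy's upward theorem.

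\begin{defi}[{\cite[Definition 4.1]{BH}}]
A problem has \emph{distinctive likelihoods} if, for every $\theta$ and every neighbourhood $U$ of $\theta$, almost surely given $\bt=\theta$,
\begin{equation}\label{E:DL}
\limsup_{n\to\infty}\frac{\sup_{\eta\notin U}p_\eta^n(\bx_{1:n})}{\sup_{\eta\in U}p_\eta^n(\bx_{1:n})}<1.
\end{equation}
This is understood to require that the numerator is eventually finite.
\end{defi}

\section{General Estimation Problems}\label{S:gen}

By \cite[Lemma 5.5]{BH}, the excess message length vanishes exactly when the data in each cell $C_\eta$ have law $P^n_\eta$. We show that SMML has this property asymptotically, whether or not $I_n^*$ tends to $0$. This is a precise form of Wallace's idea that SMML is a ``false oracle'' \cite{Oracle}.

\begin{defi}\label{D:defect}
Let $Q$ be a law for $\bx_{1:n}$. Let $A$ be the resulting law of $(f(\bx_{1:n}),\bx_{1:n})$, and let $B$ be the law of a pair $(\eta,x)$ in which $\eta$ has probability $Q(C_\eta)$ and $x$ is drawn from $P_\eta^n$. The \emph{defect} of $f$ under $Q$ is
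\[
\Delta(f,Q)=\|A-B\|=\sum_\eta Q(C_\eta)\,\|Q(\cdot|C_\eta)-P_\eta^n\|.
\]
\end{defi}

\begin{lemma}\label{L:defect}
On a problem with a consistent posterior, every approximate SMML estimator satisfies $\Delta(f_n,R_n)\to0$, and $q(f_n)p^n_{f_n}/r_n\to1$ in $R_n$-probability.
\end{lemma}

\begin{proof}
Write $m=q(f_n)p^n_{f_n}$, so that $\int m\le1$. Choose positive $\delta=\delta_n\to0$ so slowly that the set $G=\{m_\pi\ge(1-\delta)r_n\}$ has $R_n(G^c)\le\delta$. For $v=\delta q+(1-\delta)\pi$ we have $m_v\ge(1-\delta)^2r_n$ on $G$ and $m_v\ge\delta m$ everywhere. Therefore
\[
I_n(f_n)-o(1)\le J_n(v)\le-2\log(1-\delta)+\delta\log\frac1\delta+\int_{G^c}r_n\log\frac{r_n}m .
\]
As $I_n(f_n)$ is finite we may cancel the last integral, which leaves $\int_Gr_n\log(r_n/m)\le o(1)$. Since $\log u\ge2-2u^{-1/2}$, the left side is at least $2R_n(G)-2\int\sqrt{r_nm}$. Hence $\int\sqrt{r_nm}\to1$.

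This integral is the affinity of $A$ and $B$, so the first claim follows from \eqref{E:std}. The second follows from $\int(\sqrt{r_n}-\sqrt m)^2\to0$.
\end{proof}

\begin{thm}\label{T:threshold}
On a problem with a consistent posterior, let $\theta\in U\subseteq\Theta$, and suppose that almost surely given $\bt=\theta$,
\begin{equation}\label{E:thr}
\limsup_{n\to\infty}\ \sup_{\eta\notin U}\frac{p_\eta^n(\bx_{1:n})}{p_\theta^n(\bx_{1:n})}<\pi(\theta).
\end{equation}
Then every approximate SMML estimator has $\prob(\est_n\in U|\bt=\theta)\to1$. This becomes false, even for exact SMML estimators, if equality is allowed in \eqref{E:thr}.
\end{thm}

\begin{proof}
Given $\bt=\theta$ we have $r_n/p_\theta^n\to\pi(\theta)$. Since $\pi(\theta)P^n_\theta\le R_n$, Lemma~\ref{L:defect} gives
\[
p^n_{f_n}/p^n_\theta\ \ge\ q(f_n)p^n_{f_n}/p_\theta^n\ \to\ \pi(\theta)
\]
in probability. Together with \eqref{E:thr}, this proves the first claim.

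In the problem of \cite[Theorem 5.6]{BH}, the posterior is consistent, $\Theta=\setN$, and $P_\eta^n=R_n$ for $\eta>n$. It is also shown there that $\sup_{\eta\le n,\,\eta\ne\theta}p_\eta^n/p_\theta^n\to0$ almost surely. For $U=\{\theta\}$ the left side of \eqref{E:thr} is therefore $\lim r_n/p_\theta^n=\pi(\theta)$. Yet $f_n\equiv n+1$ is an SMML estimator.
\end{proof}

\section{Likelihood Consistency}\label{S:LC}

In this section all problems are i.i.d. We first show that the cells of SMML nearly tile the sample space by cubes $S^n$. We then show that in such a tiling the set $S$ is typically either almost everything or almost nothing.

\subsection{Reduction to Cubes}

\begin{lemma}\label{L:local}
If $\Delta(f_n,R_n)\to0$, then $\Delta(f_n,P_\theta^n)\to0$ for every $\theta$.
\end{lemma}

\begin{proof}
Let $A,B$ be the laws of Definition~\ref{D:defect} for $Q=R_n$, and $A',B'$ those for $Q=P^n_\theta$. Let $E_1$ and $E_2$ be the events that MAP equals $\theta$ on the first and on the last $\lfloor n/2\rfloor$ observations. Each differs from $\{\bt=\theta\}$ by an event of vanishing probability. So $A(E_1\triangle E_2)\to0$, and hence $B(E_1\triangle E_2)\to0$.

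Under $B$, given $\eta$, the two events are independent with a common probability $a(\eta)$. For $G=\{\eta:a(\eta)\ge1/2\}$,
\[
B(\{\eta\in G\}\triangle E_1)=\sum_\eta q(\eta)\min(a,1-a)\le\sum_\eta q(\eta)\,2a(1-a)=B(E_1\triangle E_2)\to0.
\]
The same event therefore has vanishing $A$-probability, so $\{\est_n\in G\}$ and $\{\bt=\theta\}$ differ by an event of vanishing probability.

It follows that $\pi(\theta)A'$ is within $o(1)$, in total variation, of the restriction of $A$ to $\{\eta\in G\}$, and so of the corresponding restriction $B_G$ of $B$. In particular their $\eta$-marginals are within $o(1)$. Now $B'$ has the same $\eta$-marginal as $A'$ and the same conditional laws as $B$. Hence $\pi(\theta)B'$ is also within $o(1)$ of $B_G$, and $\|A'-B'\|\to0$.
\end{proof}

The next proof adapts the classical characteristic function argument for degenerate limits of sums. Its bound does not depend on $n$.

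\begin{lemma}\label{L:flat}
If $\|Q^n-P^n(\cdot|C)\|\le\epsilon<1/169$, then there is a set $S$ with $P(S)>0$ and $\|Q^n-P(\cdot|S)^n\|\le13\sqrt\epsilon$.
\end{lemma}

\begin{proof}
Under $Q$, the variable $Z=\log(dQ/dP)$ takes values in $(-\infty,\infty]$. Let $Z_1,Z_2,\ldots$ be independent copies of it, and let $L=\log P^n(C)+\sum_{i\le n}Z_i$. The hypothesis gives $E_{Q^n}|1-\one_Ce^{-L}|\le2\epsilon$. With the convention $e^{iu\infty}=0$, for $0\le u\le1$ we have
\[
|1-e^{iuL}|\le\min(2,|L|)\le3\,|1-\one_Ce^{-L}|.
\]
So $\phi(u)=Ee^{iuZ}$ satisfies $|\phi(u)|^n\ge1-6\epsilon$, whence $n(1-|\phi(u)|^2)\le-2\log(1-6\epsilon)\le24\epsilon$. Integrating over $u\in[0,1]$ and using $1-(\sin d)/d\ge\min(1,d^2)/7$, we obtain
\[
nE\min\bigl(1,(Z_1-Z_2)^2\bigr)\le168\epsilon<1,
\]
where the minimum is read as $1$ if either variable is infinite. Hence some finite $z$ has $nE\min(1,(Z-z)^2)\le168\epsilon$.

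Let $S=\{|Z-z|\le1\}$. Then $Q(S)>0$, so $P(S)>0$. The squared $L^2$ distance between $\sqrt{dQ}$ and $e^{z/2}\one_S\sqrt{dP}$ is
\[
Q(S^c)+E_Q\bigl[\one_S(1-e^{(z-Z)/2})^2\bigr]\le E\min\bigl(1,(Z-z)^2\bigr)\le168\epsilon/n.
\]
If $\rho$ is the affinity of $Q$ and $P(\cdot|S)$, then $1-\rho^2$ is the squared distance from $\sqrt{dQ}$ to the line spanned by $\one_S\sqrt{dP}$. So $1-\rho^{2n}\le n(1-\rho^2)\le168\epsilon$, and \eqref{E:std} completes the proof.
\end{proof}

\subsection{The Dichotomy}

\begin{lemma}\label{L:cubes}
Let $n\ge2$ and $0<\gamma\le1/18$. Let $(S_\eta)$ be a countable family of measurable sets, and suppose that $N=\sum_\eta\one_{S_\eta^n}$ satisfies $E_{P^n}|N-1|\le\gamma^4$. Then, for all $x$ outside a set of $P^n$-probability at most $\gamma^2$, every $\eta$ with $x\in S_\eta^n$ satisfies
\[
P(S_\eta)\le6\gamma\qquad\text{or}\qquad P(S_\eta)^n\ge1-18\gamma.
\]
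\end{lemma}

\begin{proof}
By Doob's maximal inequality, outside a set of probability at most $\gamma^2$ we have $E(|N-1|\mid x_{1:l})\le\gamma^2$ for all $0\le l\le n$. Fix such an $x$, an $\eta$ with $x\in S_\eta^n$, and an integer $1\le j\le n/2$. Put $s=P(S_\eta)$ and $V=S_\eta^j$.

Hold $x_{1:n-2j}$ fixed, and regard $N$ as a function of the two remaining blocks of $j$ coordinates. For each $\zeta\ne\eta$ such that $S_\zeta$ contains all the fixed coordinates, put $\alpha_\zeta=P^j(S_\zeta^j\cap V)$ and $\beta_\zeta=P^j(S_\zeta^j\setminus V)$. Integrating $N-1$ over $V\times V$, over $V\times V^c$ and over $V^c\times V^c$ gives, respectively,
\[
\sum\alpha_\zeta^2\le\gamma^2,\qquad\sum\alpha_\zeta\beta_\zeta\ge s^j(1-s^j)-\gamma^2,\qquad\sum\beta_\zeta^2\le1+\gamma^2.
\]
By Cauchy--Schwarz, $s^j(1-s^j)\le3\gamma$. So none of the powers $s^j$, $1\le j\le n/2$, lies in $(6\gamma,1-6\gamma)$.

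If $s>6\gamma$, then $s\ge1-6\gamma$. Because $(1-6\gamma)^2>6\gamma$, induction gives $s^j\ge1-6\gamma$ for all $j\le n/2$. As $n\le3\lfloor n/2\rfloor$, we conclude that $s^n\ge1-18\gamma$.
\end{proof}

\begin{thm}\label{T:dich}
Fix an i.i.d.\ problem, an approximate SMML estimator and a parameter $\theta$. There is a partition $\setN=\mathcal N_0\cup\mathcal N_1$, with either part possibly finite, such that in probability given $\bt=\theta$,
\[
\|P^n_{\est_n}-P_\theta^n\|\to0\ \text{ along }\mathcal N_0,\qquad\quad\|P_{\est_n}-P_\theta\|\to1\ \text{ along }\mathcal N_1.
\]
If $\mathcal N_1$ is infinite, then for every $j\ge1$, almost surely given $\bt=\theta$,
\begin{equation}\label{E:unb}
\sup\bigl\{p_\eta^j(\bx_{1:j}):\|P_\eta-P_\theta\|>1/2\bigr\}=\infty.
\end{equation}
\end{thm}

\begin{proof}
Write $P=P_\theta$. By Lemmas~\ref{L:defect} and~\ref{L:local}, $\Delta(f_n,P^n)\to0$. Markov's inequality and Lemma~\ref{L:flat} then give numbers $\beta_n\to0$ and sets $G_n\subseteq\Theta$ with $P^n(f_n\in G_n)\to1$ and the following property. For each $\eta\in G_n$ there is a set $S_\eta$, depending on $n$, such that both $P_\eta^n$ and $P^n(\cdot|C_\eta)$ are within $\beta_n$ of $P^n(\cdot|S_\eta^n)$.

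For any law $Q$, we have $\|Q(\cdot|C)-Q(\cdot|C')\|=1-Q(C\cap C')/\max(Q(C),Q(C'))$. Therefore
\begin{equation}\label{E:sym}
\sum_{\eta\in G_n}P^n(C_\eta\triangle S_\eta^n)\le\frac{2\beta_n}{1-\beta_n}\sum_{\eta\in G_n}P^n(C_\eta)\to0.
\end{equation}
The cells partition the sample space, so the family $(S_\eta)_{\eta\in G_n}$ has $E|N-1|\to0$. Also, with probability tending to $1$, the sample lies in the cube of its own estimate.

Apply Lemma~\ref{L:cubes} with a suitable $\gamma_n\to0$. Call $\eta\in G_n$ \emph{small} if $P(S_\eta)\le6\gamma_n$, and \emph{large} if $P(S_\eta)^n\ge1-18\gamma_n$. With probability tending to $1$ the estimate is small or large.

Let $\mathcal N_0$ be the set of $n$ for which a large $\eta$ exists. Along $\mathcal N_0$, such an $\eta$ has $P^n(C_\eta)\to1$ by \eqref{E:sym}, and $\|P_\eta^n-P^n\|\le\beta_n+18\gamma_n$. Along $\mathcal N_1$, the estimate is small with probability tending to $1$. A small $\eta$ has $P_\eta(S_\eta)\ge1-\beta_n$, so $\|P_\eta-P\|\ge1-\beta_n-6\gamma_n$. This proves both limits.

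Finally, suppose $\mathcal N_1$ is infinite. Fix $j$ and $K$, and let $W$ be the set of $x_{1:j}$ at which the supremum in \eqref{E:unb} is at most $Kp_\theta^j$. For all sufficiently large $n$, every small $\eta$ takes part in that supremum. Splitting $W$ by $S_\eta^j$ then gives $P_\eta^j(W)\le\beta_n+6K\gamma_n$. Hence, along $\mathcal N_1$,
\[
P^j(W)\le\Delta(f_n,P^n)+\sum_\eta P^n(C_\eta)P_\eta^j(W)\to0.
\]
So $P^j(W)=0$ for every $K$, which proves \eqref{E:unb}.
\end{proof}

\begin{cor}\label{C:pos}
On an i.i.d.\ problem, every approximate SMML estimator satisfies $\|P^n_{\est_n}-P_\theta^n\|\to0$ in probability given $\bt=\theta$, under either of these conditions:
\begin{enumerate}
\item $P_\theta$ has an atom, as it does in every discrete problem.
\item The problem has distinctive likelihoods in the total variation topology.
\end{enumerate}
\end{cor}

\begin{proof}
On an atom $W$ of $P_\theta$, each ratio $p^1_\eta/p^1_\theta$ is almost surely constant, and so is at most $1/P_\theta(W)$. This contradicts \eqref{E:unb} for $j=1$. In the second case, \eqref{E:unb} for all $j$ contradicts \eqref{E:DL} with $U=\{\eta:\|P_\eta-P_\theta\|\le1/2\}$. In both cases $\mathcal N_1$ is finite.
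\end{proof}

\section{Proper Consistency}\label{S:PC}

By Corollary~\ref{C:pos}, SMML is at level two or better on i.i.d.\ problems in the total variation topology. We now show that it is not at level one, that is, not \emph{properly consistent}, once atomless distributions are allowed.

\subsection{Bounds on Message Lengths}

The first two lemmas will show that SMML estimators exist. The third will show which estimates they avoid.

\begin{lemma}\label{L:lsc}
If $\int(m_{v_j}-m_v)^+\to0$ as $j\to\infty$, then $J_n(v)\le\liminf_jJ_n(v_j)$.
\end{lemma}

\begin{proof}
The functions $\tilde m_j=\max(m_{v_j},m_v)$ tend to $m_v$ in $L^1$. Pass to a subsequence that realises the lower limit and converges almost everywhere. Now apply Fatou's lemma to the non-negative functions $r_n\log(r_n/\tilde m_j)-r_n+\tilde m_j$.
\end{proof}

The \emph{product} $T'\times T''$ of two problems has pairs as its parameters and observations, with the two components independent. We mark the quantities of each factor by primes.

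\begin{lemma}\label{L:prod}
If $v$ is a probability vector on $\Theta'\times\Theta''$ with second marginal $v''$, then
\[
J_n(v)\ge I_n^*(T')+D\Bigl(R_n''\,\Big\|\,\sum_{\zeta\in\Theta''}v''(\zeta)P^n_\zeta\Bigr).
\]
\end{lemma}

\begin{proof}
Let $M=\sum_\zeta v''(\zeta)p_\zeta^n$. Where $M(x'')=0$, also $m_v=0$. Elsewhere, define a probability vector on $\Theta'$ by $v_{x''}(\eta)=\sum_\zeta v(\eta,\zeta)p_\zeta^n(x'')/M(x'')$. Then $m_v(x',x'')\le m_{v_{x''}}(x')M(x'')$. Substitute this in $J_n(v)$ and integrate first over $x'$.
\end{proof}

\begin{lemma}\label{L:gap}
Let $Q=P_\eta^n$, $\ell=r_n/p_\eta^n$ and $0<h\le1$. Let $\mathcal F$ be a $\sigma$-algebra and $u\ge0$ an $\mathcal F$-measurable variable such that
\[
E_Q\min\bigl(Q(\ell\le u\,|\,\mathcal F),\ Q(\ell\ge(1+h)u\,|\,\mathcal F)\bigr)\ge c.
\]
Then $\|R_n(\cdot|C)-Q\|\ge ch/6$ whenever $R_n(C)>0$.
\end{lemma}

\begin{proof}
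Twice the distance is at least $E_Q|\one_C\ell/R_n(C)-1|\ge E_Q\min(1,|\ell/R_n(C)-1|)$. If $u/R_n(C)\le1-h/3$, the last integrand is at least $h/3$ on $\{\ell\le u\}$. Otherwise it is at least $h/3$ on $\{\ell\ge(1+h)u\}$, because $(1+h)(1-h/3)\ge1+h/3$.
\end{proof}

\subsection{The Polynomial Problem}

The construction uses the interpolation property behind Reed--Solomon codes \cite{RS}. Over a large finite field, almost every $n$ points of the plane lie on the graph of exactly one polynomial of degree less than $n$. Naming that polynomial, and then the positions of the points on it, therefore wastes almost nothing. A slight tilt in the prior makes this code strictly shorter than one that names the truth.

\begin{thm}\label{T:poly}
Every atomless distribution $P$ is one of the distributions of an i.i.d.\ problem, with a prior of finite entropy, on which SMML estimators exist and all of them satisfy, for every $\theta\in\Theta$,
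\[
\prob\bigl(\|P_{\est_n}-P_\theta\|\to1\bigm|\bt=\theta\bigr)=1.
\]
\end{thm}

\begin{proof}
\emph{Construction.} For $k\ge1$, let $w_k=2^{-k}$ and let $F_k$ be the field with $N_k=2^{12k}$ elements. Give half of its elements the sign $+1$ and the rest the sign $-1$. For a polynomial $g$ over $F_k$ of degree less than $k$, let $\sigma(g)$ be the sign of its coefficient of degree $k-1$.

Define a finite i.i.d.\ problem $T_k$ with observations in $F_k^2$. Its parameters are a symbol $\emptyset$, under which the observation has the uniform law $U_k$, and the polynomials $g$ of degree less than $k$, under which it is uniform on the graph of $g$. Its prior is
\[
\pi_k(\emptyset)=1-w_k,\qquad\pi_k(g)=w_kN_k^{-k}\bigl(1+\sigma(g)/2\bigr).
\]
Let $R_{n,k}$ be its marginal, with density $r_{n,k}$ relative to $U_k^n$.

Since $P$ is atomless, it carries independent random variables $\xi_k$ with laws $U_k$. Let $\Theta$ be the countable set of sequences $\theta=(\theta(k))_{k\ge1}$, where $\theta(k)$ is a parameter of $T_k$ and all but finitely many entries are $\emptyset$. Let $P_\theta$ be $P$ conditioned on $\xi_k$ lying on the graph of $\theta(k)$ whenever $\theta(k)\ne\emptyset$. These distributions are distinct, and they include $P$.

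Let $\pi=\prod_k\pi_k$. This is a positive prior on $\Theta$ because $\sum w_k<\infty$. Its entropy is finite because $\pi_k$ has entropy $O(k^22^{-k})$. Relative to $P^n$ we have $r_n=\prod_kr_{n,k}$. The functional $J_n$ depends on the observations only through the $\xi_k$, so it is that of the product of the $T_k$.

\medskip\noindent\emph{An upper bound on $I_n^*$.} We choose a product vector $v=\prod_kv_k$, for which $J_n(v)$ is the sum of the contributions of the factors.

For $k>n$, put all the mass of $v_k$ on $\emptyset$. The contribution is $d_{n,k}=D(R_{n,k}\|U_k^n)$. Given that $\bt(k)$ is a polynomial, its lowest $n$ coefficients are uniform and independent of the others. Its values at up to $n$ distinct abscissae are therefore independent and uniform. So the conditional density at the observed sample is $N_k^c$, where $n-c$ is the number of distinct abscissae. As $Ec\le n(n-1)/N_k$, convexity of $D$ gives
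\begin{equation}\label{E:d}
d_{n,k}\le w_k\,n(n-1)\,\frac{\log N_k}{N_k}\qquad(k>n).
\end{equation}

For $k<n$, take $v_k=\pi_k$. Estimate $\bt(k)$ by a polynomial whose graph contains the sample, or by $\emptyset$ if there is none. Under $\emptyset$ this errs with probability at most $N_k^{k-n}$. Under a polynomial it errs only if there are fewer than $k$ distinct abscissae. Then at least $n-k+1$ abscissae each repeat one of fewer than $k$ earlier values, which has probability at most $2^n(k/N_k)^{n-k+1}$. Both bounds are at most $2^{-5n}$, because $k(n-k)\ge n/2$, $k(n-k+1)\ge n$ and $k\le\sqrt{N_k}$. By \eqref{E:ent} and Fano's inequality, the contribution is $O(n^22^{-5n})$, uniformly in $k<n$.

For $k=n$, take $v_n(\emptyset)=1/N_n$ and $v_n(g)=(1-1/N_n)N_n^{-n}(1+w_n\sigma(g)/2)$. If the abscissae are distinct, exactly one polynomial $g$ fits the sample, and
\begin{equation}\label{E:tilt}
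r_{n,n}=1+w_n\sigma(g)/2.
\end{equation}
In that case $m_{v_n}\ge(1-1/N_n)r_{n,n}$. The remaining samples have probability at most $n^2/N_n$, and on them $r_{n,n}/m_{v_n}\le N_n^{n+1}$. The contribution is thus $O(n^42^{-12n})$.

Summing over all $k$,
\begin{equation}\label{E:upper}
I_n^*=O(16^{-n}).
\end{equation}

\medskip\noindent\emph{Existence.} Fix $n$, and let $K\ge n$. The finite problem $T_{\le K}=T_1\times\cdots\times T_K$ has a minimising vector $v^K$. Regard it as a vector on $\Theta$ by setting all later entries to $\emptyset$. By Lemma~\ref{L:prod}, $I_n^*(T_{\le K})\le I_n^*$, so
\[
J_n(v^K)\le I_n^*+\sum_{k>K}d_{n,k}.
\]
By \eqref{E:d}, $(v^K)$ is a minimising sequence, and for $n=1$ its members are already minimisers.

Let $n\ge2$ and $n<k\le K$. Write $T_{\le K}=T'\times T_k$, and let $M$ be the mixture of the $n$-sample laws of $T_k$ under the $k$-th marginal of $v^K$. Using $\emptyset$ in $T_k$ shows that $I_n^*(T_{\le K})\le I_n^*(T')+d_{n,k}$. Lemma~\ref{L:prod} then gives $D(R_{n,k}\|M)\le d_{n,k}$.

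Put $\beta=v^K\{\eta:\eta(k)\ne\emptyset\}$, and consider the event that the first two points have the same abscissa but different ordinates. It has some probability $\kappa\ge1/(2N_k)$ under $\emptyset$, and is impossible under any polynomial. So by \eqref{E:std},
\[
d_{n,k}\ge\kappa\bigl(\sqrt{1-w_k}-\sqrt{1-\beta}\bigr)^2\ge\frac{(\beta-w_k)^2}{8N_k}.
\]
With \eqref{E:d}, this gives $\beta\le w_k+n\sqrt{8w_k\log N_k}$. The bound is summable in $k$ and does not depend on $K$. Hence $(v^K)$ is tight on $\Theta$, and a subsequence converges in $\ell^1$ to a probability vector $v$. As $\int|m_{v^K}-m_v|\le\sum_\eta|v^K(\eta)-v(\eta)|$, Lemma~\ref{L:lsc} shows that $v$ is a minimiser.

\medskip\noindent\emph{Inconsistency.} Suppose $\eta(n)=\emptyset$, and let $\mathcal F$ be generated by the samples from all factors other than $T_n$. Under $P_\eta^n$, the sample from $T_n$ is uniform and independent of $\mathcal F$, and $r_n/p_\eta^n=Vr_{n,n}$ for an $\mathcal F$-measurable $V$. By \eqref{E:tilt}, $r_{n,n}$ takes each of the values $1\pm w_n/2$ with probability at least $1/4$.

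Lemma~\ref{L:gap}, with $u=V(1-w_n/2)$ and $h=w_n$, now gives $\|R_n(\cdot|C)-P_\eta^n\|\ge w_n/24$ for every possible cell $C$. By \eqref{E:std}, \eqref{E:I} and \eqref{E:upper}, every SMML estimator satisfies
\[
\prob\bigl(\est_n(n)=\emptyset\bigr)\le288\,I_n^*/w_n^2=O(4^{-n}).
\]
By the Borel--Cantelli lemma, $\est_n(n)$ is almost surely a polynomial for all large $n$. This remains true given $\bt=\theta$, because $\pi(\theta)>0$.

However, $\theta(n)=\emptyset$ for large $n$. The event that $\xi_n$ lies on the graph of $\est_n(n)$ then has probability $1$ under $P_{\est_n}$ and $1/N_n$ under $P_\theta$. So $\|P_{\est_n}-P_\theta\|\ge1-1/N_n$ eventually.
\end{proof}

Combining the last two sections gives the following characterisation.

\begin{thm}\label{T:atom}
For a probability distribution $P$, the following are equivalent:
\begin{enumerate}
\item $P$ has an atom.
\item On every i.i.d.\ problem with $P_\theta=P$, every SMML estimator is consistent at $\theta$ in the total variation topology.
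\item On every i.i.d.\ problem with $P_\theta=P$, every approximate SMML estimator satisfies $\|P^n_{\est_n}-P^n\|\to0$ in probability given $\bt=\theta$.
\end{enumerate}
\end{thm}

\begin{proof}
$1\Rightarrow3$ is Corollary~\ref{C:pos}, $3\Rightarrow2$ is immediate, and $2\Rightarrow1$ is Theorem~\ref{T:poly}.
\end{proof}

\section{Discrete Estimation Problems}\label{S:disc}

On a discrete i.i.d.\ problem, Corollary~\ref{C:pos} makes SMML consistent at $\theta$ whenever the map $P_\eta\mapsto\eta$ is continuous at $P_\theta$ in total variation. Our last example shows that distinctive likelihoods cannot replace this continuity, which strengthens \cite[Theorem 5.6]{BH} to i.i.d.\ observations. It also shows that the convergence in Corollary~\ref{C:pos} can be arbitrarily slow.

\begin{thm}\label{T:discrete}
For every positive sequence $\epsilon_n\to0$ there is a discrete i.i.d.\ problem with $0\in\Theta\subset\mathbb R$, having distinctive likelihoods in the Euclidean topology, on which SMML estimators exist and all of them satisfy
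\[
\prob\bigl(\est_n\le-1\text{ and }\|P^n_{\est_n}-P_0^n\|>\epsilon_n\bigm|\bt=0\bigr)\to1
\]
along a fixed sequence of sample sizes $n_1<n_2<\cdots$.
\end{thm}

\begin{proof}
\emph{Construction.} An observation is a pair $(s,y)\in\{\pm1\}\times\setN$ with independent entries. Let $G$ be the law on $\setN=\{1,2,\ldots\}$ with $G(y>j)=(j+1)^{-1/2}$. Its point masses are decreasing. Write $[j]=\{1,\ldots,j\}$, and let $A_1,A_2,\ldots$ list the sets $A$ with $[j]\subseteq A\subseteq[2^j]$ for some $j\ge1$. Note that $G(A_i)\to1$.

Under $Q_t$, the sign $s$ has mean $t$ and $y\sim G$. Under $Q_A$, the sign is fair and $y\sim G(\cdot|A)$. For $k\ge1$, and with $n_k$ still to be chosen, put
\[
w_k=2^{-k-3},\qquad t_k=\frac{w_k}{\sqrt{n_k}},\qquad\tau_k=\frac{w_kt_k}{1/2+3w_k}.
\]
The problem is given by this table.
\[
\begin{array}{l|cccc}
\text{distribution}&Q_0&Q_{A_i}&Q_{t_k}&Q_{\tau_k}\\\hline
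\text{parameter}&0&1/i&-2k&1-2k\\
\text{prior mass}&1/2&2^{-i-2}&w_k&w_k
\end{array}
\]

The \emph{$k$-th cluster} consists of $Q_0$ and all $Q_{t_l},Q_{\tau_l}$ with $l\ge k$. Its prior mass is $1/2+4w_k$. Let $\bt_k$ be the parameter with this cluster merged into one value. We choose the increasing integers $n_k\ge2$ in turn, so large that
\begin{equation}\label{E:choice}
\epsilon_{n_k}\le w_k^3,\qquad t_k\le w_{k-1}^2t_{k-1}\ \ (k\ge2),\qquad H(\bt_k|\bx_{1:n_k})\le w_k^6,
\end{equation}
and so that a sum of $n_k$ fair signs is at least $\sqrt{n_k}$ with probability at least $1/8$. The central limit theorem allows the last requirement.

The entropy requirement can be met whatever the later choices are. For $n=n_k$, each $Q_t$ in the cluster has $\int(dQ_t^n/dQ_0^n)^2dQ_0^n=(1+t^2)^n\le e$, so $Q_t^n(E)\le\sqrt{eQ_0^n(E)}$ for all $E$. Take MAP for the problem in which the cluster is replaced by $Q_0$, a problem not depending on $n_k,n_{k+1},\ldots$. It estimates $\bt_k$ with error probability tending to $0$ as $n_k\to\infty$, uniformly in the later choices. Since $\bt_k$ has a fixed law of finite entropy, Fano's inequality, applied to finite truncations of $\bt_k$, shows that the conditional entropy also tends to $0$ uniformly.

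\medskip\noindent\emph{Distinctive likelihoods.} Let $M_n=\sum_{i\le n}s_i$ and $Y_n=\{y_1,\ldots,y_n\}$. Relative to $Q_0^n$, the likelihood of $Q_A$ is $G(A)^{-n}\one\{Y_n\subseteq A\}$, and that of $Q_t$ is
\[
\prod_{i\le n}(1+ts_i)\le\exp(tM_n-nt^2/4)\le\exp(M_n^2/n).
\]
When the signs are fair, the last bound is almost surely $n^{O(1)}$. We check that the ratio in \eqref{E:DL} almost surely tends to $0$ under each parameter.

Under $Q_0$, only finitely many $Q_A$ lie outside a given neighbourhood $U$, and their likelihoods eventually vanish. By the Borel--Cantelli lemma, $Y_n\subseteq[2^n]$ eventually. The set $A=[n]\cup Y_n$ is then in our list, and eventually its parameter is in $U$. Since $G(A)\le G([2n])$, its likelihood is at least $\exp(n/\sqrt{2n+1})$, which outgrows $n^{O(1)}$.

Under $Q_A$, eventually $Y_n=A$. The only other sets with positive likelihood are then those $A'\supsetneq A$, and these have $\inf G(A')>G(A)$. As $G(A)<1$, the likelihood of $Q_A$ exceeds all others by an exponential factor.

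Under $Q_t$ with $t>0$, the true likelihood grows exponentially, while those of the $Q_A$ are at most $G(Y_n)^{-n}=e^{o(n)}$. The other means in the model lie outside some interval $(t-c,t+c)$. The likelihood ratios of $t\pm c$ to $t$ tend to $0$, and concavity of the log-likelihood extends this uniformly outside the interval.

\medskip\noindent\emph{Existence.} Fix $n$. Take a minimising sequence $(v_j)$ that converges pointwise. Let $v$ be its limit off $0$, with all remaining mass placed on $0$. For finite $F\subseteq\Theta\setminus\{0\}$, bounding the maximum over $\eta\notin F$ by the corresponding sum gives
\[
\limsup_j\int(m_{v_j}-m_v)^+\le2\sup_{\eta\notin F}\|P_\eta^n-P_0^n\|+v\bigl(\Theta\setminus(F\cup\{0\})\bigr).
\]
The right side tends to $0$ as $F$ grows, because $t_k,\tau_k\to0$ and $G(A_i)\to1$. By Lemma~\ref{L:lsc}, $v$ is a minimiser. The minimum is finite by \eqref{E:ent}.

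\medskip\noindent\emph{An upper bound on $I_n^*$.} From now on write $n=n_k$, $w=w_k$ and $\tau=\tau_k$. Let $v$ be $\pi$ with the mass of the $k$-th cluster moved to $Q_\tau$. Let $\bar R$ be the law of the sample given that the parameter is in the cluster. Then
\[
J_n(v)\le H(\bt_k|\bx_{1:n})+D(\bar R\|Q_\tau^n).
\]
Let $t,t'$ be independent means drawn from the prior conditioned on the cluster, and put $z=(t-\tau)(t'-\tau)/(1-\tau^2)$. Then $|nz|\le2w^2\le1$. Bounding $D$ by the $\chi^2$ divergence,
\[
D(\bar R\|Q_\tau^n)\le E(1+z)^n-1\le nEz+n^2Ez^2.
\]
By the definition of $\tau$, we have $0\le Et-\tau\le t_{k+1}\le w^2t_k$. Also, $t=t_k$ with probability at most $2w$, and otherwise $0\le t\le\tau\le2wt_k$. So $E(t-\tau)^2\le3wt_k^2$. As $nt_k^2=w^2$, both $nEz$ and $n^2Ez^2$ are $O(w^6)$. With \eqref{E:choice}, this gives $I_n^*=O(w^6)$.

\medskip\noindent\emph{Inconsistency.} Relative to $Q_0^n$ we have $r_n=g(M_n)+b(y_{1:n})$, where $b\ge0$ is the contribution of the $Q_A$, with mean $1/4$, and
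\[
g(M)=\sum_t\pi(Q_t)(1-t^2)^{n/2}\Bigl(\frac{1+t}{1-t}\Bigr)^{M/2}.
\]
Every term of $g$ is non-decreasing, and $g(0)\le1$. The term $t=t_k$ alone shows that $g(\sqrt n)-g(0)\ge w^2/2$.

Let $Q$ be $Q_0^n$, or any $Q_A^n$ within $1/4$ of $Q_0^n$. Its density is constant on its support, and under it the signs are fair and independent of $y_{1:n}$. By Markov's inequality, $Q(b\le1)\ge1/2$. Apply Lemma~\ref{L:gap} with $\mathcal F$ generated by $y_{1:n}$, comparing the events $M_n\le0$ and $M_n\ge\sqrt n$. We may take $h=w^2/4$ and $c=1/16$. So $\|R_n(\cdot|C)-Q\|\ge w^2/384$ for every possible cell $C$. By the triangle inequality and \eqref{E:choice}, any $P^n_\eta$ within $\epsilon_n$ of $Q_0^n$ satisfies the same bound with $w^2/384-w^3$ on the right.

By \eqref{E:std} and \eqref{E:I}, an SMML estimator takes one of these values with probability $O(I_n^*/w^4)=O(w^2)$. The same order of bound holds given $\bt=0$. By Corollary~\ref{C:pos}, the probability given $\bt=0$ that it selects a $Q_A$ with $\|Q_A^n-Q_0^n\|>1/4$ also tends to $0$. The only estimates left are the negative parameters $\eta$ with $\|P_\eta^n-P_0^n\|>\epsilon_n$.
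\end{proof}

\end{document}
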